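\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{notation}{Notation}
\newcommand{\comp}{\mathbin{\Box_{T}^{\max}}}

\title{Maximal Consistent Subsystems of Max-T Equations with Several Outputs:\\
the Minimum versus the Other Continuous T-norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns the matrix equation $A \comp X = B$, where $T$ is a continuous t-norm. The equation expresses that a weight matrix $X$ reproduces $n$ training pairs, each with $m$ inputs and $p$ outputs. We ask whether its maximal consistent subsystems, i.e., the maximal sets of pairs that a single weight matrix can reproduce, can be listed in time polynomial in the size of the data and of the list. For $T=\min$ and every fixed $p$, we list them in incremental polynomial time, also when a Chebyshev tolerance is allowed. For every other continuous t-norm, we prove that no output-polynomial algorithm exists for any $p \geq 4$, unless $\mathrm{P}=\mathrm{NP}$. More precisely, for a fixed $p\geq 4$ and a scale of rational target values containing $0$, and assuming $\mathrm{P}\neq\mathrm{NP}$, the problem is tractable exactly when all values of the scale are idempotent for $T$. Our running time contains a factor $m^p$, whose exponent is optimal for each $p\geq 2$ under the Strong Exponential Time Hypothesis.
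\end{abstract}

\section{Introduction}

The consistency of a system of $\max-T$ fuzzy relational equations is decided by a criterion due to Sanchez for $T=\min$ \cite{sanchez}, later extended to other t-norms \cite{miyakoshi,pedrycz}. When the criterion fails, one may perturb the data \cite{baajlearning,baajmatrices,baajmip}, or keep the data and discard some equations \cite{cechlarova,li}. The second approach leads to the maximal consistent subsystems, which describe all the ways of restoring consistency without discarding anything needlessly.

Baaj \cite{baajmcs} studied these subsystems for a system $A \comp x=b$ with one second member. For the minimum, the product and {\L}ukasiewicz's t-norm, he constructed a canonical maximal consistent subsystem. For the minimum, he also sorted the equations by their second members and generated all the consistent subsystems, from which the maximal ones can be extracted. He did not attempt this second method for the two other t-norms, and he proposed the learning of weight matrices \cite{baajlearning} and of associative memories \cite{sussner} as applications.

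Two difficulties separate this method from these applications. First, there may be exponentially many consistent subsystems and very few maximal ones. Second, a training pair has several outputs, so the learning problem is a matrix equation
\[ A \comp X = B, \]
with one row of $A$ and one row of $B$ per pair. A pair is kept or discarded as a whole, while each of the $p$ columns of $B$ sorts the pairs in its own way. Listing the maximal consistent subsystems of each column separately does not solve the problem, since each of these lists may be exponentially longer than the one we want (Example~\ref{ex:separate}).

In this article, we show that both difficulties can be overcome for the minimum and, unless $\mathrm{P}=\mathrm{NP}$, for no other continuous t-norm. Our main result (Theorem~\ref{th:main}) implies:
\begin{quote}
\emph{If $\mathrm{P}\neq\mathrm{NP}$, the minimum is the only continuous t-norm for which, for every fixed number of outputs, the maximal consistent subsystems can be listed in output-polynomial time.}
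\end{quote}
The deciding property is the idempotence of the targets. If $T(b,b)=b$ for all entries $b$ of $B$, a missing maximal consistent subsystem can always be obtained by combining $p$ known ones (Proposition~\ref{prop:candidate}). This gives an incremental polynomial algorithm for every fixed $p$ (Theorem~\ref{th:algo}). If a single non-idempotent value $\beta$ is allowed besides $0$, it is coNP-hard, with four outputs, to decide whether a list of maximal consistent subsystems is complete (Theorem~\ref{th:hard}). For instance, with the product or {\L}ukasiewicz's t-norm and four outputs, targets in $\{0,1\}$ are tractable, whereas targets in $\{0,\frac34\}$ are hard. The hardness theorem makes no claim about fewer than four outputs.

The closest general results are those of Lawler, Lenstra and Rinnooy Kan \cite{llrk}. They proved that the maximal sets of an arbitrary independence system cannot be listed in output-polynomial time unless $\mathrm{P}=\mathrm{NP}$, and they gave efficient algorithms for special systems, including intersections of a fixed number of matroids. Their idea of reaching a new maximal set by adding an element to a known one was developed further in \cite{cks}. Our algorithm combines this idea with the sorting lemma of \cite{baajmcs}, applied in $p$ different orders at once. Our reductions follow the pattern of \cite{llrk}: an explicit list is complete exactly when a formula is unsatisfiable. Boros and Makino \cite{borosmakino} proved a hardness result of this kind for the related maximal irredundant sets of a hypergraph, see also \cite{castelo}. The main difficulty here is to carry out the pattern with a number of outputs that does not depend on the formula.

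We proceed as follows. (Section~\ref{sec:background}) gives the definitions, and (Section~\ref{sec:prelim}) contains the facts we need on idempotent and non-idempotent values. The algorithm is presented in (Section~\ref{sec:algo}). In (Section~\ref{sec:hard}), we prove the hardness result and deduce the main theorem. In (Section~\ref{sec:exponent}), we give conditional lower bounds on the dependence on the number of outputs. We end with some remaining questions.

\section{Background}\label{sec:background}

In this section, we define the systems under study and the notions of efficiency used for listing problems.

\begin{notation}
The integers $n,m,p\geq1$ are the numbers of rows (training pairs), of inputs and of outputs. We put $N=\{1,\dots,n\}$ and $M=\{1,\dots,m\}$. The letter $t$ always denotes an output, $1\leq t\leq p$.
\end{notation}

\subsection{T-norms}

A t-norm is a commutative, associative and non-decreasing operation $T$ on $[0,1]$ with neutral element $1$, see \cite{kmp}. It satisfies $T(a,x)\leq\min(a,x)$, and so $T(a,0)=0$. Throughout the article, $T$ is a fixed \emph{continuous} t-norm.

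A value $b$ is \emph{idempotent} if $T(b,b)=b$. For the minimum, all values are idempotent. For the product $T_P(a,x)=ax$ and for {\L}ukasiewicz's t-norm $T_L(a,x)=\max(a+x-1,0)$, only $0$ and $1$ are.

\subsection{Systems with several outputs and their subsystems}

Let $A=[a_{ij}]\in[0,1]^{n\times m}$ and $B=[b_{it}]\in[0,1]^{n\times p}$. The entries of $B$ are called \emph{targets}. We consider the system
\begin{equation}\label{eq:system}
A\comp X=B, \qquad\text{where}\quad (A\comp X)_{it}=\max_{j\in M}T(a_{ij},x_{jt}),
\end{equation}
and $X=[x_{jt}]\in[0,1]^{m\times p}$ is unknown. To allow errors, we also consider \emph{interval systems}
\begin{equation}\label{eq:interval}
L\leq A\comp X\leq U,
\end{equation}
where $L=[l_{it}]$ and $U=[u_{it}]$ are in $[0,1]^{n\times p}$ and $L\leq U$ entrywise. The system (\ref{eq:system}) is the case $L=U=B$.

\begin{definition}
A set $R\subseteq N$ is \emph{$t$-consistent} if there is a vector $x\in[0,1]^m$ such that
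\[ l_{it}\leq\max_{j\in M}T(a_{ij},x_j)\leq u_{it}\qquad\text{for all } i\in R. \]
It is \emph{consistent} if it is $t$-consistent for every output $t$. The \emph{maximal consistent subsystems} are the consistent sets that are maximal for inclusion. Their number is denoted by $\nu$.
\end{definition}

Since the columns of $X$ can be chosen independently, $R$ is consistent exactly when one matrix $X$ satisfies all the rows in $R$. The empty set is consistent, and a subset of a $t$-consistent set is $t$-consistent.

Given a tolerance $\delta\geq 0$, take $l_{it}=\max(b_{it}-\delta,0)$ and $u_{it}=\min(b_{it}+\delta,1)$. Then $R$ is consistent exactly when some weight matrix reproduces the pairs of $R$ with an error at most $\delta$ in the Chebyshev norm, which is the norm used in \cite{baajlearning}.

\subsection{Complexity of listing problems}

We use the terminology of \cite{jyp}. A listing algorithm is \emph{output-polynomial} if its total running time is polynomial in the size of the input and in $\nu$. It runs in \emph{incremental polynomial time} if, for every $k\leq\nu$, it produces its $(k+1)$-th set, or stops when $k=\nu$, within a time polynomial in the size of the input and in $k$. The second property implies the first.

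Input matrices have rational entries, and a comparison of two entries counts as one operation. Neither our algorithm nor our reductions evaluate $T$, so no computability assumption on $T$ is needed.

The Strong Exponential Time Hypothesis (SETH) \cite{ip} states that for every $\theta<1$ there is a clause width for which the satisfiability of formulas in conjunctive normal form (CNF) with $v$ variables cannot be decided in time $O(2^{\theta v})$.

\section{Preliminaries}\label{sec:prelim}

In this section, we give a combinatorial criterion for consistency when the lower bounds are idempotent (Lemma~\ref{lem:support}). We then isolate a property shared by all non-idempotent values (Lemma~\ref{lem:constants}).

\subsection{Idempotent values}

The first lemma is classical \cite{kmp}. We include its short proof.

\begin{lemma}\label{lem:idem}
If $\gamma$ is idempotent, then $T(a,\gamma)=\min(a,\gamma)$ for all $a\in[0,1]$. If $T\neq\min$, some rational number in $(0,1)$ is not idempotent.
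\end{lemma}
\begin{proof}
If $a\geq\gamma$, then $\gamma=T(\gamma,\gamma)\leq T(a,\gamma)\leq\gamma$. If $a\leq\gamma$, continuity gives $z$ such that $a=T(z,\gamma)$, and then $T(a,\gamma)=T(z,T(\gamma,\gamma))=a$.

It follows that, if $T\neq\min$, the set of non-idempotent values is non-empty. This set is an open subset of $(0,1)$, so it contains a rational number.
\end{proof}

\begin{definition}
Let $i\in R\subseteq N$. A column $j\in M$ \emph{supports $i$ in $R$ for the output $t$} if
\begin{equation}\label{eq:support}
a_{ij}\geq l_{it}\qquad\text{and}\qquad \min(a_{kj},l_{it})\leq u_{kt}\quad\text{for all }k\in R.
\end{equation}
\end{definition}

For $T=\min$, the next lemma is a form of Sanchez's criterion, compare \cite[Lemma 3]{baajmcs} and \cite[Section 4.1]{baajmip}.

\begin{lemma}\label{lem:support}
Assume that all entries of $L$ are idempotent. A set $R$ is $t$-consistent if and only if every $i\in R$ is supported in $R$, for the output $t$, by some column. This can be tested in $O(nm)$ operations.
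\end{lemma}
\begin{proof}
Let $x$ show that $R$ is $t$-consistent, and let $i\in R$. Choose $j$ such that $T(a_{ij},x_j)\geq l_{it}$. Then $a_{ij}\geq l_{it}$ and $x_j\geq l_{it}$. For $k\in R$, (Lemma~\ref{lem:idem}) gives
\[ \min(a_{kj},l_{it})=T(a_{kj},l_{it})\leq T(a_{kj},x_j)\leq u_{kt}. \]

Conversely, let $j(i)$ support $i$ for each $i\in R$. Put $x_j=\max\{l_{it}\mid i\in R,\ j(i)=j\}$, with $\max\emptyset=0$. Each $x_j$ is idempotent, so $T(a_{kj},x_j)=\min(a_{kj},x_j)$. For $k\in R$, by (\ref{eq:support}), this number is at most $u_{kt}$ for every $j$, and at least $l_{kt}$ for $j=j(k)$.

For the test, compute $z_j=\min\{u_{kt}\mid k\in R,\ a_{kj}>u_{kt}\}$ for each $j$, with $\min\emptyset=1$. Then (\ref{eq:support}) is equivalent to $l_{it}\leq\min(a_{ij},z_j)$.
\end{proof}

Under the assumption of this lemma, a consistent set can be \emph{completed} to a maximal one in $O(pn^2m)$ operations: we scan the rows once, adding each row whose addition preserves consistency.

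\begin{example}\label{ex:separate}
Let $T=\min$. Take $s$ columns and $2s$ rows $y_1,z_1,\dots,y_s,z_s$. The rows $y_j$ and $z_j$ have the entry $1$ in column $j$ and $\frac14$ elsewhere. For the first output, the targets are $\frac12$ for the rows $y_j$ and $\frac34$ for the rows $z_j$. For the second output, they are $2s$ distinct numbers in $(0,\frac14)$. By (Lemma~\ref{lem:support}), a set is $1$-consistent when it contains no pair $\{y_j,z_j\}$, and $2$-consistent when it has at most one element.

Form a block-diagonal matrix from two copies of this matrix, and exchange the two outputs in the second copy. Each output alone now has $2s\cdot2^s$ maximal consistent subsystems. The system with both outputs has only $4s^2$.
\end{example}

\subsection{Non-idempotent values}

\begin{lemma}\label{lem:constants}
Let $\beta$ be non-idempotent. There are rational numbers $\varepsilon$ and $\alpha$, with $0<\varepsilon<\beta<\alpha\leq1$, such that for all $x\in[0,1]$:
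\begin{align}
T(\alpha,x)\geq\beta&\ \Longrightarrow\ T(\varepsilon,x)>0,\label{eq:c1}\\
T(\beta,x)=\beta&\ \Longrightarrow\ T(\alpha,x)>\beta.\label{eq:c2}
\end{align}
\end{lemma}
\begin{proof}
The set of $x$ such that $T(\beta,x)=\beta$ is closed and contains $1$. Let $\gamma$ be its least element. We have $\gamma\geq\beta$, and $\gamma\neq\beta$ since $\beta$ is not idempotent. From
\[ T(\beta,T(\gamma,\gamma))=T(T(\beta,\gamma),\gamma)=\beta \]
we get $T(\gamma,\gamma)\geq\gamma$, so $\gamma$ is idempotent.

As $\beta>0$, continuity and the minimality of $\gamma$ give $\xi<\gamma$ with $0<T(\beta,\xi)<\beta$. By continuity again, there are rational numbers $\varepsilon\in(0,\beta)$ and $\alpha\in(\beta,\gamma)$ such that $T(\varepsilon,\xi)>0$ and $T(\alpha,\xi)<\beta$.

If $T(\alpha,x)\geq\beta$, then $x>\xi$, so $T(\varepsilon,x)>0$. If $T(\beta,x)=\beta$, then $x\geq\gamma$, and (Lemma~\ref{lem:idem}) gives $T(\alpha,x)\geq T(\alpha,\gamma)=\alpha>\beta$.
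\end{proof}

\begin{example}
For both $T_P$ and $T_L$, the values $(\varepsilon,\beta,\alpha)=(\frac12,\frac34,1)$ satisfy (\ref{eq:c1}) and (\ref{eq:c2}). If $\beta$ is idempotent, then (\ref{eq:c2}) fails at $x=\beta$ for every $\alpha$.
\end{example}

\section{Method for listing the maximal consistent subsystems when the targets are idempotent}\label{sec:algo}

In this section, we consider an interval system (\ref{eq:interval}) in which \emph{all entries of $L$ are idempotent}. For $T=\min$, this is no restriction. We first extend a consistent set with respect to one output (Lemma~\ref{lem:extend}). We then intersect $p$ such extensions to find a missing subsystem (Proposition~\ref{prop:candidate}), and we deduce the algorithm.

\subsection{Extension with respect to one output}

\begin{notation}
For an output $t$, a set $F\subseteq N$, a row $i\in N$ and a column $j\in M$ such that $a_{ij}\geq l_{it}$, we put
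\begin{equation}\label{eq:E}
E_t(F,i,j)=\big\{k\in F\cup\{i\}\ \big|\ l_{kt}\leq l_{it}\ \text{ and }\ \min(a_{kj},l_{it})\leq u_{kt}\big\}.
\end{equation}
\end{notation}

The next lemma adapts the observation of \cite[Lemma 7]{baajmcs} that an equation with a largest second member does not disturb the others.

\begin{lemma}\label{lem:extend}
If $F$ is $t$-consistent, then so is $E=E_t(F,i,j)$.
\end{lemma}
\begin{proof}
We use (Lemma~\ref{lem:support}). The row $i$ belongs to $E$ and is supported in $E$ by $j$. Any other row $k\in E$ belongs to $F$, where it is supported by some column $j'$. The only row of $E$ that may lie outside $F$ is $i$, and
\[ \min(a_{ij'},l_{kt})\leq l_{kt}\leq l_{it}\leq u_{it}. \]
So $j'$ also supports $k$ in $E$.
\end{proof}

\subsection{Finding a missing subsystem}

Let $\mathcal F$ be a non-empty family of consistent sets. A set is \emph{covered} by $\mathcal F$ if it is contained in a member of $\mathcal F$. A \emph{candidate} of $\mathcal F$ is a set of the form
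\begin{equation}\label{eq:candidate}
Y=\bigcap_{t=1}^{p}E_t(F_t,i_t,j_t),\qquad F_t\in\mathcal F,\quad i_t\in N,\quad j_t\in M,\quad a_{i_tj_t}\geq l_{i_tt}.
\end{equation}

\begin{proposition}\label{prop:candidate}
Every candidate of $\mathcal F$ is consistent. If some consistent set is not covered by $\mathcal F$, then some candidate is not covered by $\mathcal F$.
\end{proposition}
\begin{proof}
For each $t$, the set $Y$ in (\ref{eq:candidate}) is contained in $E_t(F_t,i_t,j_t)$, which is $t$-consistent by (Lemma~\ref{lem:extend}). So $Y$ is consistent.

Let $C$ be minimal for inclusion among the consistent sets that are not covered. Since $\mathcal F\neq\emptyset$, the set $C$ is non-empty. For each output $t$, choose:
\begin{itemize}
\item a row $i_t\in C$ for which $l_{i_tt}$ is largest;
\item a column $j_t$ that supports $i_t$ in $C$ for the output $t$, which exists by (Lemma~\ref{lem:support});
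\item a set $F_t\in\mathcal F$ containing $C\setminus\{i_t\}$, which exists by the minimality of $C$.
\end{itemize}
By (\ref{eq:support}) and (\ref{eq:E}), we have $C\subseteq E_t(F_t,i_t,j_t)$ for every $t$. The resulting candidate contains $C$, so it is not covered.
\end{proof}

\subsection{The algorithm}

We maintain a list $R_1,R_2,\dots$ of sets, each of which is output when it is appended.
\begin{enumerate}
\item Let $R_1$ be a completion of the empty set, and put $h=1$.
\item Examine every choice (\ref{eq:candidate}) in which $F_1,\dots,F_p\in\{R_1,\dots,R_h\}$ and at least one $F_t$ equals $R_h$. Whenever $Y$ is not covered by the whole current list, append a completion of $Y$.
\item If the list has exactly $h$ members, stop. Otherwise, increase $h$ by one and return to step 2.
\end{enumerate}

\begin{theorem}\label{th:algo}
Let $T$ be a continuous t-norm, and consider an interval system whose lower bounds $l_{it}$ are all idempotent. The algorithm outputs each maximal consistent subsystem exactly once, and nothing else. For $1\leq k\leq\nu$, it produces its $(k+1)$-th set, or stops when $k=\nu$, within
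\[ O\big(p\,m^{p}\,(nk)^{p+1}\big) \]
operations. For every fixed $p$, it therefore runs in incremental polynomial time. This applies to every $\max-\min$ system, with or without a tolerance.
\end{theorem}
\begin{proof}
By (Proposition~\ref{prop:candidate}), each appended set is a maximal consistent subsystem. It differs from the previous ones because it contains a set that they do not cover. Hence the algorithm stops. At that time, every candidate of the final list has been examined and is covered by this list. By (Proposition~\ref{prop:candidate}), all consistent sets are covered, so every maximal one belongs to the list.

As long as the list has at most $k$ members, at most $(knm)^p$ choices are examined, each of them once. For each choice, we compute $Y$ in $O(pn)$ operations and compare it with the list in $O(kn)$ operations. There are also at most $k+1$ completions, each costing $O(pn^2m)$. Adding these costs gives the bound.
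\end{proof}

\begin{example}
Let $T=\min$. We add a second output to the system of \cite[Example 6]{baajmcs}:
\[
A=\begin{bmatrix}0.98&0.02&0.10\\0.80&0.31&0.18\\0.78&0.38&0.26\\0.77&0.20&0.85\end{bmatrix},\qquad
B=\begin{bmatrix}0.13&0.90\\0.28&0.80\\0.54&0.78\\0.70&0.50\end{bmatrix}.
\]
Completing the empty set in the natural order gives $R_1=\{1,2\}$. Among the candidates are
\[ E_1(R_1,3,1)\cap E_2(R_1,3,1)=\{3\}\cap\{3\},\qquad E_1(R_1,4,3)\cap E_2(R_1,4,3)=\{1,2,4\}\cap\{4\}. \]
The final list is $\{1,2\},\{3\},\{4\}$.
\end{example}

\section{Hardness with four outputs and one non-idempotent target}\label{sec:hard}

In this section, we fix a non-idempotent rational number $\beta$, and constants $\varepsilon$ and $\alpha$ given by (Lemma~\ref{lem:constants}). From a formula, we build a graph and then a system with four outputs, whose consistent sets we describe exactly (Lemma~\ref{lem:system}). We deduce that an explicit list of maximal consistent subsystems is complete if and only if the formula is unsatisfiable (Proposition~\ref{prop:list}).

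\subsection{A graph associated to a formula}

Let $\Phi$ be a CNF formula with $v$ variables and clauses $K_1,\dots,K_q$, $q\geq1$, viewed as sets of literals. We assume that no literal belongs to all the clauses. Satisfiability remains NP-complete under this assumption, since the excluded formulas are easy to recognize and are satisfiable.

\begin{notation}
The vertex set $N$ of the graph $G$ consists of the $2v$ literals and of $4q$ vertices $w_{kt}$, for $1\leq k\leq q$ and $1\leq t\leq4$. The edges of $G$ join:
\begin{itemize}
\item each literal to its negation;
\item each literal of $K_k$ to the four vertices $w_{k1},w_{k2},w_{k3},w_{k4}$;
\item each of $w_{k1},w_{k2}$ to each of $w_{h3},w_{h4}$, whenever $k<h$.
\end{itemize}
We call $D_k=\{w_{k1},w_{k2},w_{k3},w_{k4}\}$ a \emph{block} and $W_t=\{w_{1t},\dots,w_{qt}\}$ a \emph{class}. The set of vertices having a neighbour in $D_k$ is
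\begin{equation}\label{eq:Gamma}
\Gamma_k=K_k\ \cup\ \{w_{h1},w_{h2}\mid h<k\}\ \cup\ \{w_{h3},w_{h4}\mid h>k\}.
\end{equation}
\end{notation}

Edges are viewed as two-element sets. No block and no class contains an edge. Moreover, by (\ref{eq:Gamma}):
\begin{equation}\label{eq:twoclasses}
\text{for } h\neq k,\ \text{the set } D_h\cap\Gamma_k \text{ consists of two vertices of different classes.}
\end{equation}

\begin{lemma}\label{lem:graph}
If a set $I\subseteq N$ contains no edge and meets every $\Gamma_k$, then it meets every clause. In that case, $\Phi$ is satisfiable.
\end{lemma}
\begin{proof}
Let $Q=\{k\mid I\cap K_k=\emptyset\}$ and suppose that $Q\neq\emptyset$. Since $I$ contains no edge, $I\cap D_h\neq\emptyset$ implies $h\in Q$. We distinguish two cases.
\begin{itemize}
\item The set $I$ meets $W_1\cup W_2$. Let $k$ be the least index such that $w_{k1}$ or $w_{k2}$ is in $I$. Then $k\in Q$, and $I$ contains no $w_{h1}$ or $w_{h2}$ with $h<k$. It contains no $w_{h3}$ or $w_{h4}$ with $h>k$ either, as these vertices are adjacent to both $w_{k1}$ and $w_{k2}$.
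\item The set $I$ does not meet $W_1\cup W_2$. Let $k=\max Q$. Then $I$ meets no block $D_h$ with $h>k$.
\end{itemize}
In both cases, (\ref{eq:Gamma}) gives $I\cap\Gamma_k=\emptyset$, a contradiction. So $I$ meets every clause. Since $I$ contains no two opposite literals, its literals can all be made true.
\end{proof}

\subsection{A system associated to the graph}

The rows of the system are the vertices of $G$. There are four outputs, with targets
\begin{equation}\label{eq:B}
b_{it}=\begin{cases}\beta&\text{if } i\in W_t,\\0&\text{otherwise.}\end{cases}
\end{equation}
For each $t$, the matrix $A$ has a column $(t,y)$ for every vertex $y\notin W_t$ and a column $(t,e)$ for every edge $e$:
\begin{equation}\label{eq:A}
a_{i,(t,y)}=\begin{cases}\varepsilon&\text{if } i=y,\\ \beta&\text{if } i=w_{kt}\text{ and } y\in\Gamma_k,\\0&\text{otherwise,}\end{cases}
\qquad
a_{i,(t,e)}=\begin{cases}\varepsilon&\text{if } i\in e\setminus W_t,\\ \alpha&\text{if } i\in e\cap W_t,\\ \beta&\text{if } i\in W_t\setminus e,\\0&\text{otherwise.}\end{cases}
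\end{equation}
We say that these columns have \emph{type} $t$. In a column of type $t$, the entries $\alpha$ and $\beta$ occur only in rows of $W_t$, and the entry $\varepsilon$ occurs only in rows outside $W_t$. The system $A\comp X=B$ is built from $\Phi$ in polynomial time.

\begin{lemma}\label{lem:system}
Let $R\subseteq N$ and $I=N\setminus R$. The set $R$ is consistent if and only if at least one of the following conditions holds:
\begin{enumerate}
\item[(a)] $I$ contains an edge;
\item[(b)] for every $w_{kt}\in R$, the set $I\cap\Gamma_k$ contains a vertex outside $W_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $I$ contains an edge $e$. For the output $t$, give the weight $1$ to the column $(t,e)$ and $0$ to all the others. A row $i\in R$ is not in $e$, so it receives the value $a_{i,(t,e)}=b_{it}$.

Suppose that (b) holds. For the output $t$, give the weight $1$ to the columns $(t,y)$ with $y\in I\setminus W_t$ and $0$ to all the others. In these columns, a row of $R\setminus W_t$ has only zero entries. A row of $R\cap W_t$ has entries in $\{0,\beta\}$, and at least one of them is $\beta$ by (b). So every row of $R$ receives its target.

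Conversely, suppose that $R$ is consistent and that $I$ contains no edge. We prove (b). Let $w=w_{kt}\in R$, and let $x$ be a vector showing that $R$ is $t$-consistent. There is a column $j$ such that
\[ T(a_{wj},x_j)=\beta. \]
Then $a_{wj}\in\{\beta,\alpha\}$, so $j$ has type $t$ and $T(\alpha,x_j)\geq\beta$. By (\ref{eq:c1}), we have $T(\varepsilon,x_j)>0$. A row with the entry $\varepsilon$ in column $j$ has the target $0$ for the output $t$. Therefore:
\begin{equation}\label{eq:eps}
\text{every row with the entry $\varepsilon$ in column $j$ belongs to $I$.}
\end{equation}
\begin{itemize}
\item If $j=(t,y)$, then $y\notin W_t$ by definition, $y\in\Gamma_k$ since $a_{wj}\neq0$, and $y\in I$ by (\ref{eq:eps}).
\item If $j=(t,e)$, then $e\setminus W_t\subseteq I$ by (\ref{eq:eps}). As $e$ is contained neither in $I$ nor in $W_t$, we have $e=\{y,w'\}$ with $y\in I\setminus W_t$ and $w'\in R\cap W_t$. Suppose that $w'\neq w$. Then $a_{wj}=\beta$, and (\ref{eq:c2}) gives
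\[ T(a_{w'j},x_j)=T(\alpha,x_j)>\beta=b_{w't}, \]
which is impossible since $w'\in R$. Hence $w'=w$. So $y$ is adjacent to $w$, and $y\in\Gamma_k$.
\end{itemize}
In both cases, $y$ is the vertex required by (b).
\end{proof}

We now consider the list
\[ \mathcal L=\{N\setminus e\mid e\text{ is an edge of }G\}\ \cup\ \{N\setminus D_h\mid1\leq h\leq q\}. \]

\begin{proposition}\label{prop:list}
Every member of $\mathcal L$ is a maximal consistent subsystem. There is a maximal consistent subsystem outside $\mathcal L$ if and only if $\Phi$ is satisfiable.
\end{proposition}
\begin{proof}
The sets $N\setminus e$ satisfy condition (a) of (Lemma~\ref{lem:system}). The sets $N\setminus D_h$ satisfy condition (b): if $w_{kt}\notin D_h$, then $k\neq h$, and $D_h\cap\Gamma_k$ contains a vertex outside $W_t$ by (\ref{eq:twoclasses}). So all members of $\mathcal L$ are consistent.

Let $R$ be a consistent set not covered by $\mathcal L$, and let $I=N\setminus R$. Then $I$ contains no edge and no block. Thus (b) holds and every block meets $R$, so $I$ meets every $\Gamma_k$. By (Lemma~\ref{lem:graph}), $I$ meets every clause and $\Phi$ is satisfiable. By our assumption on $\Phi$, the set $I$ contains at least two literals.

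Now a proper subset of an edge or of a block contains no edge, no block and at most one literal. By the previous paragraph, its complement is inconsistent. So the members of $\mathcal L$ are maximal. Any other maximal consistent subsystem is not covered by $\mathcal L$, and its existence implies that $\Phi$ is satisfiable.

Finally, let $I$ be the set of true literals of a satisfying assignment. It meets every $K_k\subseteq\Gamma_k$ and no class, so $N\setminus I$ is consistent by (b). Since $I$ contains no edge and no block, a maximal consistent set containing $N\setminus I$ is not in $\mathcal L$.
\end{proof}

\begin{theorem}\label{th:hard}
Let $T$ be a continuous t-norm and $\beta$ a non-idempotent rational number. There are rational constants $\varepsilon$ and $\alpha$ such that the following holds for the systems $A\comp X=B$ with four outputs, entries of $A$ in $\{0,\varepsilon,\beta,\alpha\}$, targets in $\{0,\beta\}$, and at most one non-zero target per row.
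\begin{enumerate}
\item It is coNP-hard to decide whether a given list of maximal consistent subsystems is complete.
\item Unless $\mathrm P=\mathrm{NP}$, no output-polynomial algorithm lists the maximal consistent subsystems.
\end{enumerate}
\end{theorem}
\begin{proof}
The first statement follows from (Proposition~\ref{prop:list}), as $\mathcal L$ is computed in polynomial time.

Suppose that an output-polynomial algorithm exists. Run it on the system (\ref{eq:B})--(\ref{eq:A}) for the number of steps that its time bound allows when $\nu=\operatorname{card}(\mathcal L)$. This number is polynomial in the size of $\Phi$. By (Proposition~\ref{prop:list}), $\Phi$ is unsatisfiable if and only if the algorithm stops within this time, having listed exactly $\mathcal L$. This decides satisfiability in polynomial time.
\end{proof}

\subsection{The dichotomy}

Combining the two directions gives the main theorem.

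\begin{theorem}\label{th:main}
Let $T$ be a continuous t-norm, and let $\Lambda\subseteq[0,1]$ be a set of rational numbers containing $0$. Consider the problem of listing the maximal consistent subsystems of the systems $A\comp X=B$ with $p$ outputs and targets in $\Lambda$.
\begin{enumerate}
\item If all elements of $\Lambda$ are idempotent, then for every fixed $p$ the problem is solvable in incremental polynomial time.
\item Otherwise, for every fixed $p\geq4$, it has no output-polynomial algorithm unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}
In particular, assume that $\mathrm P\neq\mathrm{NP}$, fix $p\geq4$, and allow all rational targets. Then an output-polynomial algorithm exists if and only if $T=\min$.
\end{theorem}
\begin{proof}
The first statement is (Theorem~\ref{th:algo}) with $L=U=B$. The second is (Theorem~\ref{th:hard}), after adding $p-4$ outputs whose targets are all $0$. These outputs are satisfied by zero weights, so they do not change the consistent sets. The last statement follows from (Lemma~\ref{lem:idem}).
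\end{proof}

\section{Dependence on the number of outputs}\label{sec:exponent}

In this section, we show that, under standard hypotheses, the number of outputs has to be bounded in (Theorem~\ref{th:algo}) and the exponent of $m$ cannot be lowered. The proof uses the standard device of splitting the variables of a formula into groups and listing the assignments of each group, as in \cite{pw}.

\begin{theorem}\label{th:exponent}
Let $T$ be any continuous t-norm. Consider the systems $A\comp X=B$ in which all entries of $A$ and $B$ are $0$ or $1$.
\begin{enumerate}
\item Fix $p\geq2$, $0<\eta\leq 1$ and $c>0$. Under SETH, no algorithm lists the maximal consistent subsystems in time $O(m^{p-\eta}(n+\nu)^c)$.
\item If $p$ is part of the input, no output-polynomial algorithm lists them unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Phi$ be a CNF formula with $v\geq p$ variables and clauses $K_1,\dots,K_q$. Split the variables into $p$ groups of size at most $\lceil v/p\rceil$. We take rows $r_1,\dots,r_p$, and rows $z_{kt}$ for $1\leq k\leq q$ and $1\leq t\leq p$. Put $Z_k=\{z_{k1},\dots,z_{kp}\}$. For the output $t$, the row $r_t$ has the target $1$ and all other rows have the target $0$.

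We identify a column of $A$ with the set of rows where it has the entry $1$. For each $t$, we take the columns:
\begin{itemize}
\item $\{r_t\}\cup Z_k$ for each $k$, and $\{r_t,r_{t'}\}$ for each $t'\neq t$;
\item $J_{t,\sigma}=\{r_t\}\cup\{z_{kt}\mid\sigma\text{ makes no literal of }K_k\text{ true}\}$, for each assignment $\sigma$ of the $t$-th group.
\end{itemize}
Since $T(0,x)=0$ and $T(1,x)=x$, a set $R$ is $t$-consistent if and only if $r_t\notin R$ or some column $J$ satisfies $J\cap R=\{r_t\}$.

The $q+p$ sets $Z_k$ and $\{r_t\}$ are pairwise disjoint. By the first kind of columns, a set that avoids one of them is consistent. Let $R$ meet all of them. Then $R$ is consistent if and only if, for each $t$, some $\sigma_t$ satisfies $J_{t,\sigma_t}\cap R=\{r_t\}$. In that case, each $Z_k$ contains some $z_{kt}\in R$, so $\sigma_t$ satisfies $K_k$, and $\Phi$ is satisfiable. Conversely, if $(\sigma_1,\dots,\sigma_p)$ satisfies $\Phi$, then
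\[ R=\{r_1,\dots,r_p\}\cup\{z_{kt}\mid\sigma_t\text{ makes a literal of }K_k\text{ true}\} \]
is consistent and meets all these sets. Thus $\Phi$ is unsatisfiable if and only if the maximal consistent subsystems are exactly the complements of these $q+p$ sets. As in (Theorem~\ref{th:hard}), we decide this by running a listing algorithm for the time allowed when $\nu=q+p$.

For fixed $p$, we have $n=O(q+1)$ and $m=O(q+2^{v/p})$. An algorithm as in the first statement would decide satisfiability, construction included, in time $(2^{(1-\eta/p)v}+2^{v/2})(v+q)^{O(1)}$. For any fixed clause width, $q$ is polynomial in $v$ once repeated clauses are removed, so this contradicts SETH. For the second statement, take $p=v$: the system then has polynomial size.
\end{proof}

\section{Conclusion}

For a $\max-\min$ learning problem with a fixed number of outputs, all the maximal sets of training pairs that can be reproduced, exactly or within a given tolerance, can be listed in incremental polynomial time. Unless $\mathrm P=\mathrm{NP}$, no output-polynomial method exists for any other continuous t-norm once there are four outputs. The sorting argument of \cite{baajmcs} thus reflects a computational difference between the minimum and the other continuous t-norms, which is explained by the idempotence of the targets.

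We have not determined the least number of outputs at which a non-idempotent target makes the problem hard. Our construction uses four classes to obtain (\ref{eq:twoclasses}) and (Lemma~\ref{lem:graph}) together, and we do not know whether two or three outputs suffice. We also do not know whether, for $T=\min$ and fixed $p\geq2$, the delay between two consecutive sets can be bounded by a polynomial in the size of the input alone.

\begin{thebibliography}{99}

\bibitem{baajmcs}
I.~Baaj. Maximal consistent subsystems of max-T fuzzy relational equations. arXiv:2311.03059, 2023.

\bibitem{baajlearning}
I.~Baaj. Max-min learning of approximate weight matrices from fuzzy data. arXiv:2301.06141, 2023.

\bibitem{baajmatrices}
I.~Baaj. Approximate matrices of systems of max-min fuzzy relational equations. arXiv:2504.16042, 2025.

\bibitem{baajmip}
I.~Baaj. Computing approximate solutions of inconsistent max-min fuzzy relational equations by mixed-integer programming. arXiv:2612.31401, 2026.

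\bibitem{borosmakino}
E.~Boros and K.~Makino. Generating minimal redundant and maximal irredundant subhypergraphs. \emph{Discrete Applied Mathematics}, 2024.

\bibitem{castelo}
E.~Castelo, J.~Chalopin, O.~Defrain and S.~Vilmin. Generating minimal redundant and maximal irredundant sets in incidence graphs. arXiv:2602.18362, 2026.

\bibitem{cechlarova}
K.~Cechl\'arov\'a and P.~Diko. Resolving infeasibility in extremal algebras. \emph{Linear Algebra and its Applications}, 290:267--273, 1999.

\bibitem{cks}
S.~Cohen, B.~Kimelfeld and Y.~Sagiv. Generating all maximal induced subgraphs for hereditary and connected-hereditary graph properties. \emph{Journal of Computer and System Sciences}, 74(7):1147--1159, 2008.

\bibitem{ip}
R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences}, 62(2):367--375, 2001.

\bibitem{jyp}
D.~S. Johnson, M.~Yannakakis and C.~H. Papadimitriou. On generating all maximal independent sets. \emph{Information Processing Letters}, 27(3):119--123, 1988.

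\bibitem{kmp}
E.~P. Klement, R.~Mesiar and E.~Pap. \emph{Triangular Norms}. Kluwer, 2000.

\bibitem{llrk}
E.~L. Lawler, J.~K. Lenstra and A.~H.~G. Rinnooy Kan. Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. \emph{SIAM Journal on Computing}, 9(3):558--565, 1980.

\bibitem{li}
P.~Li. \emph{Fuzzy Relational Equations: Resolution and Optimization}. PhD thesis, North Carolina State University, 2009.

\bibitem{miyakoshi}
M.~Miyakoshi and M.~Shimbo. Solutions of composite fuzzy relational equations with triangular norms. \emph{Fuzzy Sets and Systems}, 16(1):53--63, 1985.

\bibitem{pw}
M.~P\u{a}tra\c{s}cu and R.~Williams. On the possibility of faster SAT algorithms. In \emph{Proceedings of SODA}, pages 1065--1075, 2010.

\bibitem{pedrycz}
W.~Pedrycz. On generalized fuzzy relational equations and their applications. \emph{Journal of Mathematical Analysis and Applications}, 107(2):520--536, 1985.

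\bibitem{sanchez}
E.~Sanchez. Resolution of composite fuzzy relation equations. \emph{Information and Control}, 30(1):38--48, 1976.

\bibitem{sussner}
P.~Sussner and M.~E. Valle. Implicative fuzzy associative memories. \emph{IEEE Transactions on Fuzzy Systems}, 14(6):793--807, 2006.

\end{thebibliography}
\end{document}
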